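# ALGORITHMS FOR FOOTPOINTS AND NONLINEAR SYSTEMS – LIMITS TO THE ORDER OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* footpoint computation, order of convergence, secant method, oracle complexity.

## 1. Introduction

This work starts from a question of Pottmann and Hofer [10]. They minimize a positive definite quadratic function on an $m$-dimensional surface $\Phi\subset\mathbb R^n$, which amounts to finding the footpoint of a normal from a point $\mathbf p$ onto $\Phi$. Newton's method needs the curvatures of $\Phi$. They therefore use projected gradient steps, and ask whether a good steplength can restore quadratic convergence. We take up the more basic question behind this: how fast can *any* algorithm converge, if each step reveals one point of $\Phi$ and its tangent space?

For a parametrization $\mathbf c(u)$, $u\in\mathbb R^m$, the parameter $u^*$ of the closest point minimizes $E$ and is a zero of $f$, where

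$$E(u)=\tfrac12|\mathbf c(u)-\mathbf p|^2,\qquad f(u)=\nabla E(u)=D\mathbf c(u)^T(\mathbf c(u)-\mathbf p).\tag{1}$$

Accordingly, we consider two kinds of problems.

- **(S)** Solve a system $f(u)=0$ of $m$ equations in $m$ unknowns. An evaluation returns $f(u)$.
- **(M)** Minimize a function $E$ of $m\ge2$ variables. An evaluation returns $E(u)$ and $\nabla E(u)$.

An algorithm chooses evaluation points $u_1,u_2,\dots$ from the earlier answers. It may use unlimited memory, unlimited computation and random numbers. The *order* of the resulting sequence is

$$\liminf_{k\to\infty}\big(\ln^+(1/|u_k-u^*|)\big)^{1/k}.$$

Quadratic convergence implies order at least 2.

Let $t^*$ be the supremum of the orders that one algorithm attains, with probability one, on every problem of a given class. We use the well-conditioned classes of subsection 3.1. Upper bounds for $t^*$ then hold for all larger classes too. Define $\tau_w>1$ and $\theta_m>1$ by

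$$\tau_w^{\,w}(\tau_w-1)=1,\qquad \theta_m^{\,m-1}(\theta_m-1)=2.\tag{2}$$

We will prove the following.

| | $f\in C^2$, resp. $E\in C^3$ | analytic data |
|---|---|---|
| systems (S) | $t^*=\tau_m$ | $\tau_m\le t^*\le\tau_{m-1}$ |
| minima and footpoints (M) | $\tau_m\le t^*\le\tau_{m-1}$ | $\tau_m\le t^*\le\theta_m$ |

The number $\tau_m$ is the classical order of Wolfe's secant method [12]. So no algorithm improves on that order for $C^2$ systems. In all four cases,

$$t^*=1+(1+o(1))\frac{\ln m}{m}\qquad(m\to\infty).$$

Quadratic convergence to the footpoint cannot be guaranteed on $C^3$ surfaces of dimension $m\ge2$, nor on analytic surfaces of dimension $m\ge3$. For deterministic algorithms and finite smoothness, we also bound the number of evaluations uniformly in the dimension and the accuracy. The exact value of $t^*$ in three entries of the table remains undetermined.

The closest earlier result is due to Brent, Winograd and Wolfe [3]. For one equation in one unknown, they showed that function values cannot give an order above 2, whatever the memory. For systems, Brent [2] compares the efficiency of particular methods, and [5, 13] study the maximal order obtainable from a fixed finite set of data per step. The lower bound of [1] for second order methods contains a term $\ln\ln(1/\varepsilon)$, whose coefficient does not grow with the dimension. Recent results on steplength rules [4, 6] concern particular methods on quadratic functions. We know of no earlier bound on the order that applies to all algorithms and tends to 1 with growing dimension.

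Changing a problem without changing the answers already given is a standard technique [3, 7], as is the use of Gaussian random problems [11]. The new ingredient is geometric. We keep the solution away from the hyperplanes through $m$ consecutive evaluation points, and build the changes from the equations of these hyperplanes.

## 2. Normal footpoint via a secant algorithm

We first see which order can be attained. The secant method has order $\tau_m$ if its points stay in general position [8, Ch. 11]. Below, this is enforced by displacements along the coordinate axes, in the spirit of [5, 9]. The order is not new, but we need the dependence of the constants on $m$.

Let $f(u^*)=0$, let $J=Df(u^*)$ be regular, and let $\omega\ge1$ and $0<h\le(100\,\omega m)^{-2}$. Assume that $f$ is $C^1$ for $|u-u^*|\le2h$, and that there

$$\|J^{-1}Df(u)-I\|\le\omega|u-u^*|.\tag{3}$$

Put $\tau=\tau_m$ and $h_k=h^{\tau^k+1}$. By (2),

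$$h_kh_{k-m}=h\,h_{k+1}.\tag{4}$$

The indices of the unit vectors $e_k$ of $\mathbb R^m$ are taken modulo $m$.

**Algorithm 1.** *Computes $u^*$ from an initial guess $z_0=\dots=z_m$. For $k=0,1,\dots$, do the following.*

(1) *Evaluate $f$ at $u_k=z_k+h_ke_k$.*

(2) *If $k\ge m$, find the matrix $A$ with $A(u_j-u_k)=f(u_j)-f(u_k)$ for $k-m\le j<k$, and set $z_{k+1}=u_k-A^{-1}f(u_k)$.*

Suppose that $|z_0-u^*|\le\sqrt h\,h_m$. We show by induction that

$$|z_j-u^*|\le\sqrt h\,h_j.\tag{5}$$

This is clear for $j\le m$. Assume it for $j\le k$, where $k\ge m$. The iterates do not change when $f$ is replaced by $J^{-1}f$, so we may take $J=I$. Then

$$|u_j-u^*|\le2h_j,\qquad f(u_j)=u_j-u^*+R_j,\qquad |R_j|\le2\omega h_j^2.$$

Let $S$ be the matrix with $Se_j=(u_j-u_k)/h_j$ for $k-m\le j<k$. It has the form

$$S=I-e_kb^T+S_1,\qquad b\cdot e_j=h_k/h_j\le1,\qquad\|S_1\|\le2\sqrt{mh}.$$

Since $\tau^m-1\ge1/2$, we have $b\cdot e_k=h_k/h_{k-m}\le\sqrt h\le1/2$. Thus the inverse $I+e_kb^T/(1-b\cdot e_k)$ of $I-e_kb^T$ has norm at most $3\sqrt m$. Because $6m\sqrt h\le1/2$, it follows that $\|S^{-1}\|\le6\sqrt m$.

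The columns $(R_j-R_k)/h_j$ of $(A-I)S$ have length at most $4\omega h_{k-m}$. Hence $\|A-I\|\le24\,\omega m\,h_{k-m}\le1/2$, and

$$|z_{k+1}-u^*|=\big|A^{-1}\big((A-I)(u_k-u^*)-R_k\big)\big|\le100\,\omega m\,h_kh_{k-m}.$$

By (4), this gives (5) for $j=k+1$.

**Theorem 1.** *Under the assumptions above, including $|z_0-u^*|\le\sqrt h\,h_m$, Algorithm 1 is well defined and $|u_k-u^*|\le2h^{\tau_m^k+1}$. It has order at least $\tau_m$, with one evaluation per step.*

We also record the size of the roots in (2). For $w\ge1$ put $s=w\ln\tau_w$. Since $\ln t\le t-1\le2\ln t$ on $[1,2]$, we have $w/2\le se^s\le w$. With absolute constants $c,C>0$, this gives

$$\ln\tau_w\ge c\,\frac{\ln(w+1)}w,\qquad \tau_w^{\,w}\le\frac{Cw}{\ln(w+1)},\qquad \ln\tau_w\sim\frac{\ln w}{w}.\tag{6}$$

The same argument yields $\ln\theta_m\sim(\ln m)/m$.

## 3. Footpoint computation with an arbitrary algorithm

### 3.1. Nearly flat surfaces and the hyperplanes of an algorithm.

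Let $B$ be the closed unit ball of $\mathbb R^m$. All evaluations take place in $B$. By $\|\cdot\|_r$ we denote the maximum over $B$ of the operator norms of the derivatives of orders $0,\dots,r$. Our classes of problems are

$$\text{(S)}\quad f(u)=u+G(u),\qquad G\in C^2,\quad\|G\|_2\le\tfrac1{10},$$

$$\text{(M)}\quad E(u)=\tfrac12+\tfrac12|u|^2+g(u),\qquad g\in C^3,\quad\|g\|_3\le\tfrac1{10}.$$

In the *analytic* classes, $G$ or $g$ is also required to be the restriction of an entire function. For a problem of class (M), the gradient $f=\nabla E$ belongs to (S).

Each problem of class (M) is a footpoint problem (1), namely for

$$\mathbf c(u)=\big(u,\sqrt{1+2g(u)},0,\dots,0\big),\qquad\mathbf p=0.\tag{7}$$

This surface is close to a flat disc at distance 1 from $\mathbf p$. The point $\mathbf c(u)$ and its tangent space carry the same information as $E(u)$ and $\nabla E(u)$. So do the value and gradient of the constraint function $x_{m+1}^2-1-2g(x_1,\dots,x_m)$. Thus parametric and implicit surfaces are both covered.

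The map $u\mapsto u-f(u)$ sends $B$ into itself and contracts by the factor $1/10$. Hence there is a unique solution $u^*$, and $|u^*|\le1/10$. Moreover, (3) holds with $\omega=1$. Take $h=(100m)^{-2}$. By (6), $O(m)$ steps of the contraction produce an initial guess for Theorem 1. Therefore $t^*\ge\tau_m$ in all four classes.

The next lemma describes how the solution reacts to a change of the problem.

**Lemma 1.** *Let $f$ belong to (S), and suppose that $f(z)=s(\nu+r)$, where $z\in B$, $s\in\mathbb R$, $|\nu|=1$ and $|r|\le1/20$. Then $|z-u^*-s\nu|\le|s|/5$.*

*Proof.* We have $|z-u^*-f(z)|=|G(z)-G(u^*)|\le|z-u^*|/10$. Hence $|z-u^*-f(z)|\le|f(z)|/9$. Finally, $1/20+21/180<1/5$. ∎

Any $m$ points of $\mathbb R^m$ lie in a hyperplane. By a fixed measurable rule, we choose a hyperplane $H_k$ through the points $u_j$ with $\max(1,k-m+1)\le j\le k$. Let $\nu_k$ be a unit normal of $H_k$, and put

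$$\ell_k(u)=\nu_k\cdot(u-u_k).$$

For $k\le0$ we set $\ell_k\equiv1$. Note that $\ell_{k+1}$ is determined by the first $k$ answers. Since

$$|u_k-u^*|\ge|\ell_k(u^*)|\qquad(k\ge1),\tag{8}$$

it suffices to keep $u^*$ away from these hyperplanes. From now on,

$$w=m\ \text{ for (S)},\qquad w=m-1\ \text{ for (M)}.$$

### 3.2. Convergence analysis for a deterministic algorithm.

Fix a deterministic algorithm. With a large absolute constant $K\ge7$, define

$$\delta_k=\frac1K\quad(k\le0),\qquad\delta_{k+1}=\frac{\delta_k\,\delta_{k-w}}{K(k+1)^2}\quad(k\ge0).\tag{9}$$

In particular, $\delta_{k+1}\le\delta_k/K^2$ for $k\ge0$. Let $\chi(u)=\chi_0(|u|^2)$ be a smooth function which equals 1 for $|u|\le1/4$ and 0 for $|u|\ge1/2$. Its first three derivatives are bounded independently of $m$.

We construct problems $P_0,P_1,\dots$ with solutions $z_0,z_1,\dots$, starting from $G=0$ or $g=0$. The passage from $P_k$ to $P_{k+1}$ will have three properties.

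(a) The answers at $u_1,\dots,u_k$ do not change. Hence $u_{k+1}$ and $\ell_{k+1}$ do not change either.

(b) The change has norm at most $1/(20(k+1)^2)$, measured by $\|\cdot\|_2$ for $G$ and by $\|\cdot\|_3$ for $g$.

(c) $|z_{k+1}-z_k|\le6\delta_{k+1}$ and $|\ell_{k+1}(z_{k+1})|\ge2\delta_{k+1}$.

By (b), all these problems belong to the class. Suppose that $P_k$ has been constructed, and write $z=z_k$. Property (c) for the earlier steps gives

$$|z-u_j|\ge|\ell_j(z)|\ge2\delta_j-6\sum_{i>j}\delta_i\ge\delta_j\qquad(1\le j\le k).\tag{10}$$

If $|\ell_{k+1}(z)|\ge2\delta_{k+1}$, we take $P_{k+1}=P_k$. Otherwise we put $\rho=\delta_{k-w}$ and

$$\psi(u)=\frac{\ell_k(u)}{\ell_k(z)}\,\chi\Big(\frac{u-z}\rho\Big),$$

and we add

$$5\delta_{k+1}\,\psi\,\nu_{k+1}\ \text{ to }G,\qquad\text{or}\qquad5\delta_{k+1}\,\psi\,\ell_{k+1}\ \text{ to }g.\tag{11}$$

**Step 1.** We verify (a). The function $\psi$ vanishes on $H_k$. By (10), it also vanishes in a neighborhood of each $u_j$ with $j\le k-w$. For (S), this accounts for all of $u_1,\dots,u_k$. For (M), the points with $k-w<j\le k$ lie on both $H_k$ and $H_{k+1}$. Thus the product $\psi\,\ell_{k+1}$ vanishes there together with its gradient.

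**Step 2.** We verify (b). On the support of $\psi$ we have $|\ell_k(u)/\ell_k(z)|\le2\rho/\delta_k$ and $|\ell_{k+1}(u)|\le2\rho$. The product rule gives, with an absolute constant $C$,

$$\|D^j\psi\|\le C\rho^{1-j}/\delta_k,\qquad\|D^j(\psi\,\ell_{k+1})\|\le C\rho^{2-j}/\delta_k\qquad(0\le j\le3).$$

In both cases, the norm of (11) is at most $5C\delta_{k+1}/(\rho\delta_k)=5C/(K(k+1)^2)$. So $K\ge100C$ is sufficient.

**Step 3.** We verify (c). Since $\psi(z)=1$, the new problem satisfies

$$f(z)=5\delta_{k+1}(\nu_{k+1}+r).$$

Here $r=0$ for (S). For (M) we have $r=\ell_{k+1}(z)\nabla\psi(z)$, and so $|r|\le2\delta_{k+1}/\delta_k\le1/20$. Lemma 1 yields

$$|z-z_{k+1}-5\delta_{k+1}\nu_{k+1}|\le\delta_{k+1}.$$

Thus the solution moves by at most $6\delta_{k+1}$, and $\ell_{k+1}(z_{k+1})\le\ell_{k+1}(z)-4\delta_{k+1}\le-2\delta_{k+1}$.

By (b), the problems $P_k$ converge to a problem of the class, whose solution is $u^*=\lim z_k$. By (a), the algorithm produces the points $u_1,u_2,\dots$ on this problem. Passing to the limit in (10) gives $|u_k-u^*|\ge\delta_k$ for all $k\ge1$.

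It remains to solve (9). For $k\ge-w$ put

$$b_k=\ln(K/\delta_k)+2\ln(k+w+2).$$

Since $(k+1)(k+w+3)\le(k+2)(k+w+2)$, we have $b_{k+1}\le b_k+b_{k-w}$ for $k\ge0$. The initial values $b_{-w},\dots,b_0$ are at most $2\ln(K(w+2))$. Induction with (2) gives $b_k\le2\ln(K(w+2))\,\tau_w^{\,k+w}$.

**Theorem 2.** *There is an absolute constant $K$ with the following property. For every deterministic algorithm for (S), or for (M) with $m\ge2$, there is a problem of that class on which*

$$|u_k-u^*|\ge\big(K(m+2)\big)^{-2\tau_w^{\,k+w}}\qquad\text{for all }k\ge1.$$

*Here $w=m$ for (S) and $w=m-1$ for (M).*

**Remark 1.** Projections onto $\Phi$, as used in [10], do not help to beat Theorem 2. Suppose the algorithm may name an affine space that meets each surface (7) in exactly one point, and receives this point with its tangent space. Define $u_{k+1}$ by the intersection with the surface of $P_k$. The change (11) of $g$ vanishes at $u_{k+1}$, so the intersection point stays the same. The construction therefore applies unchanged.

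### 3.3. Randomization and analyticity do not change the asymptotic order.

The problem of Theorem 2 depends on the algorithm. We now choose the problem at random, in advance, and show that each algorithm is slow almost surely. By Fubini's theorem we may fix the random numbers of the algorithm. We assume that its rules are measurable, and extend them to all sequences of answers.

Let $\Gamma$ stand for $G$ or $g$. It will be a series of fixed functions with independent standard normal coefficients. Let $\Omega$ be an event of positive probability on which $\Gamma$ belongs to the class. Given new positive numbers $\delta_k$, let $\mathcal B_k$ be the event that $\Omega$ holds and

$$|\ell_j(u^*)|\ge\delta_j\quad(1\le j\le k),\qquad|\ell_{k+1}(u^*)|<\delta_{k+1}.$$

To estimate its probability, we freeze all coefficients except finitely many, which form a vector $\xi$. For a linear combination $\varphi$ of the corresponding functions, let $|\varphi|_*$ be the Euclidean norm of its coefficient vector.

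**Lemma 2.** *Let $\beta_k>0$. Suppose that the first $k$ answers, whenever they are compatible with $\mathcal B_k$, determine a combination $\varphi\ne0$ with these properties.*

(i) *Adding a multiple of $\varphi$ to $\Gamma$ leaves the first $k$ answers unchanged.*

(ii) *For each problem in $\mathcal B_k$ with these answers and with solution $z$, adding $\varphi$ changes $f(z)$ by $\sigma(\nu_{k+1}+r)$, where $|r|\le1/20$ and $|\sigma|\ge\beta_k|\varphi|_*$.*

*Then $\mathcal B_k$ has probability at most $\delta_{k+1}/\beta_k$, given the frozen coefficients.*

*Proof.* Each answer is an affine function of $\xi$, and this function is fixed once the earlier answers are known. By induction, the conditional law of $\xi$ after $k$ answers is the standard normal law on the affine space of vectors consistent with them. By (i), this space is parallel to the coefficient vector of $\varphi$. So the coordinate $\zeta$ of $\xi$ in that direction is standard normal and independent of the orthogonal part, which we also fix.

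Suppose two values $\zeta,\tilde\zeta$ lead to $\mathcal B_k$, with solutions $z,\tilde z$. By (ii), the second problem satisfies $\tilde f(z)=s(\nu_{k+1}+r)$ with $|s|\ge\beta_k|\tilde\zeta-\zeta|$. Lemma 1 gives

$$\tfrac45|s|\le|\ell_{k+1}(z)-\ell_{k+1}(\tilde z)|<2\delta_{k+1}.$$

Thus these values of $\zeta$ lie in an interval of length $\tfrac52\delta_{k+1}/\beta_k$. The normal density is less than $2/5$. ∎

In both cases below, we fix $0<\gamma<1$ and choose

$$\delta_{k+1}=\frac{\gamma\,\beta_k}{20(k+1)^2}.\tag{12}$$

Then $\sum_k\Pr(\mathcal B_k)\le\gamma$. By (8), conditionally on $\Omega$, we have

$$|u_k-u^*|\ge\delta_k\ \text{ for all }k\ge1\tag{13}$$

with probability at least $1-\gamma/\Pr(\Omega)$.

The numbers $a_k=\ln(1/\delta_k)$ will satisfy a recursion

$$a_{k+1}\le\sum_{j\in I_k}a_j+O\big((k+1)^2\big),\qquad\text{where}\quad\sum_{j\in I_k}t^j\le t^{k+1},\tag{14}$$

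with some $t>1$ and sets $I_k$ of indices $j\le k$. The quantity $\max_{j\le k}a_jt^{-j}$ then increases by $O((k+1)^2t^{-k})$ in step $k$. These increments are summable, so (14) implies $a_k=O(t^k)$. In this subsection, constants may depend on $m$, and those in $O(\cdot)$ also on $\gamma$.

**(a) Analytic problems.** For (M) take

$$g(u)=\sum_\alpha\xi_\alpha\frac{u^\alpha}{|\alpha|!},$$

and for (S) take $m$ independent copies as the components of $G$. The series is almost surely entire. Let $\Omega$ be the event that its norm is at most $1/10$. A distant tail of the series has small expected norm, and the finitely many other coefficients are independently small with positive probability. Hence $\Pr(\Omega)>0$.

For (S), let $I_k$ consist of the positive numbers among $k,\ k-m,\ k-2m,\dots$. For (M), add the positive numbers among $k+1-m,\ k+1-2m,\dots$. Since $m\ge2$ in that case, the two lists are disjoint. Put

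$$\psi=\prod_{j\in I_k}\ell_j,\qquad\varphi=\psi\,\nu_{k+1}\ \text{ for (S)},\qquad\varphi=\psi\,\ell_{k+1}\ \text{ for (M)}.$$

Each of $u_1,\dots,u_k$ lies on one of the hyperplanes $H_k,H_{k-m},\dots$, and also on one of $H_{k+1},H_{k+1-m},\dots$. Thus at least one factor of $\varphi$ vanishes there for (S), and at least two vanish for (M). This is (i).

We freeze the coefficients of degree above $k+1$. The polynomial $\varphi$ has at most $k+1$ affine factors. The absolute values of the coefficients of each factor sum to at most $\sqrt m+1$. Therefore

$$|\varphi|_*\le\Lambda_k:=(2m(k+1))^{k+1}.$$

Choose $\beta_k=\Lambda_k^{-1}\prod_{j\in I_k}\delta_j$. On $\mathcal B_k$, property (ii) holds with $\sigma=\psi(z)$. Indeed, $r=0$ for (S), and for (M) we obtain from (12)

$$|r|=\Big|\ell_{k+1}(z)\sum_{j\in I_k}\frac{\nu_j}{\ell_j(z)}\Big|\le\sum_{j\in I_k}\frac{\delta_{k+1}}{\delta_j}\le\frac1{20}.$$

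The recursion (14) holds if

$$\frac{t^{-1}}{1-t^{-m}}=1\ \text{ for (S)},\qquad\frac{t^{-1}+t^{-m}}{1-t^{-m}}=1\ \text{ for (M)}.$$

The solutions are $t=\tau_{m-1}$ and $t=\theta_m$, respectively.

**(b) Finite smoothness.** Let $d=2$ for (S) and $d=3$ for (M). For $i\ge1$, let $Z_i$ be a maximal subset of $B$ with mutual distances at least $2^{-i}/8$. Put $\Gamma=\sum_{i\ge1}\Gamma_i$, where

$$\Gamma_i(u)=\eta\,i^{-3}\,2^{-di}\sum_{y\in Z_i}(\chi P_{i,y})\big(2^i(u-y)\big).$$

The $P_{i,y}$ are polynomials of degree at most $d-1$ with independent standard normal coefficients. They are vector valued for (S).

Let $\Omega$ be the event that, for every $i$, all coefficients of level $i$ have absolute value at most $i$. There are $O(2^{im})$ such coefficients and $\sum_i2^{im}e^{-i^2/2}<\infty$, so $\Pr(\Omega)>0$. The supports within a level have bounded overlap. We can therefore choose $\eta=\eta(m)>0$ such that, on $\Omega$,

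$$\|D^j\Gamma_i\|\le\frac{2^{-(d-j)i}}{20\,i^2}\qquad(0\le j\le d).\tag{15}$$

Then $\Gamma$ belongs to the class, and so does $\Gamma-\Gamma_i$.

Set $\delta_k=1/2$ for $k\le0$. In step $k$, choose $i$ with

$$\delta_{k-w}/2<2^{-i}\le\delta_{k-w}.$$

First freeze all levels other than $i$. We may assume that they satisfy the bounds defining $\Omega$. They determine the solution $z'$ of the problem $\Gamma-\Gamma_i$, and a point $y\in Z_i$ with $|y-z'|\le2^{-i}/8$. Now freeze everything except the coefficients of $P_{i,y}$.

On $\Omega$, the level $\Gamma_i$ contributes at most $2^{-2i}/20$ to $f$, by (15). Hence the solution $z$ of the full problem satisfies $|z-z'|<2^{-i}/8$, and so $|z-y|<2^{-i}/4$. Put

$$\psi(u)=\ell_k(u)\,\chi\big(2^i(u-y)\big),\qquad\varphi=\psi\,\nu_{k+1}\ \text{ for (S)},\qquad\varphi=\psi\,\ell_{k+1}\ \text{ for (M)}.$$

On $\mathcal B_k$, each $u_j$ with $j\le k-w$ has distance at least $\tfrac34 2^{-i}$ from $y$. Thus (i) follows as in Step 1 of subsection 3.2.

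On $\mathcal B_k$ we also have

$$|\ell_k(y)|+2^{-i}\le4\cdot2^{-i}\,\frac{|\ell_k(z)|}{\delta_k},\qquad|\ell_{k+1}(y)|+2^{-i}\le2\cdot2^{-i},$$

provided that $\delta_{k+1}\le\delta_k/20$. Expanding the affine factors in the variable $2^i(u-y)$, we find in both cases

$$|\varphi|_*\le\frac{C\,i^3\,|\ell_k(z)|}{\delta_k\,\delta_{k-w}},\qquad C=C(m)\ge1.$$

Choose $\beta_k=\delta_k\delta_{k-w}/(Ci^3)$. Then (12) does give $\delta_{k+1}\le\delta_k/20$. Since the cutoff equals 1 near $z$, property (ii) holds with $\sigma=\ell_k(z)$ and $|r|\le\delta_{k+1}/\delta_k$.

Finally, $i\le1+2a_k$, and so

$$a_{k+1}\le a_k+a_{k-w}+3\ln(1+2a_k)+2\ln(k+1)+O(1).$$

This shows first that $a_k$ grows at most exponentially. The logarithmic terms are therefore $O(k+1)$, and (14) holds with $I_k=\{k,k-w\}$ and $t=\tau_w$.

In each case, let $\mu$ be the law of $\Gamma$ conditioned on $\Omega$. Letting $\gamma\to0$ in (13), we obtain the following result.

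**Theorem 3.** *Each of the four classes carries a probability measure $\mu$ with the following property. For every randomized algorithm, for $\mu$-almost every problem, and with probability one, there is a finite $C$ such that*

$$|u_k-u^*|\ge\exp(-C\,t^k)\qquad\text{for all }k\ge1.$$

*For (S), $t=\tau_m$ in the $C^2$ class and $t=\tau_{m-1}$ in the analytic class. For (M) with $m\ge2$, $t=\tau_{m-1}$ in the $C^3$ class and $t=\theta_m$ in the analytic class.*

For one analytic equation, $\tau_0=2$ is the bound of [3].

### 3.4. Summary of the results for a general quadratic function.

Consider the minimization of $\mathbf x^TQ\mathbf x+2\mathbf q^T\mathbf x$ on a $C^3$ surface $\mathbf c(u)$, where $Q$ is symmetric and positive definite. Near a nondegenerate minimum, Algorithm 1 applies to

$$f(u)=D\mathbf c(u)^T\big(Q\,\mathbf c(u)+\mathbf q\big).$$

In the other direction, an affine change of coordinates turns the quadratic function into $|\mathbf x|^2$ plus a constant. The surfaces (7) then transfer Theorems 2 and 3 to every such $Q$, every $\mathbf q$ and every $n>m$.

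Let $N(\varepsilon)$ be the least number of evaluations with which a deterministic algorithm locates $u^*$ within distance $\varepsilon$ on all problems of a class. Theorem 1 and the $O(m)$ initial steps of subsection 3.1 give an upper bound for $N(\varepsilon)$. For a lower bound, regard the output as one more evaluation point. Theorem 2 then implies

$$\ln(1/\varepsilon)\le2\ln(K(m+2))\,\tau_w^{\,N(\varepsilon)+1+w}.$$

We take logarithms and use (6). Together with Theorem 3, this proves the main result.

**Theorem 4.** *For the classes of subsection 3.1, the best order $t^*$ satisfies the bounds in the table of Section 1, both for deterministic and for randomized algorithms. For deterministic algorithms and $0<\varepsilon\le1/e$, the $C^2$ class (S) has*

$$N(\varepsilon)=\frac{\ln\ln(1/\varepsilon)}{\ln\tau_m}+O(m),$$

*and the $C^3$ class (M), with $m\ge2$, has*

$$\frac{\ln\ln(1/\varepsilon)}{\ln\tau_{m-1}}-O(m)\le N(\varepsilon)\le\frac{\ln\ln(1/\varepsilon)}{\ln\tau_m}+O(m).$$

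*The implied constants are absolute.*

Some values of the bounds are as follows.

| $m$ | 2 | 3 | 10 | 100 |
|---|---|---|---|---|
| $\tau_m$ | 1.466 | 1.380 | 1.184 | 1.0343 |
| $\tau_{m-1}$ | 1.618 | 1.466 | 1.197 | 1.0346 |
| $\theta_m$ | 2 | 1.696 | 1.256 | 1.0402 |

**Remark 2.** A method of order $t$ needs asymptotically $\ln2/\ln t$ evaluations to double the number of correct digits. For real $w\ge1$ and $X=1/\ln\tau_w$, equation (2) gives

$$\frac{dw}{dX}=-\ln(\tau_w-1)+\frac{\tau_w\ln\tau_w}{\tau_w-1}>1.48.$$

Hence $\ln2/\ln\tau_m-\ln2/\ln\tau_{m-1}<1/2$. For the $C^3$ footpoint problems (7), Theorem 4 therefore determines the optimal cost of one such doubling to within half an evaluation, in every dimension $m\ge2$.
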